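\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\widehat{\Theta}_n}

\title{Exact minimax risk of kernel regression\\ in infinite dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

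\begin{abstract}
We study pointwise estimation of a H\"older regression function from a metric space into a separable Banach space. We determine the minimax risk up to absolute constants for every sample size, covariate distribution and response space, under a general moment condition on the error. This gives a necessary and sufficient condition for the logarithmic rate that Chowdhury and Chaudhuri obtained with a type 2 space and more than two moments. In mean regression on a Brownian covariate with smoothness $\beta$, the condition is B-convexity of the response space together with an $L\log^{\beta/2}L$ moment. For B-convex spaces and any moment of order above one, we find the exact asymptotic minimax risk whenever the small ball probability varies rapidly. This covers every infinite dimensional Gaussian covariate at every point of its support. Among these covariates, we characterize those for which one estimate attains the exact risk for all smoothness and moment parameters, and we give a bandwidth without tuning constants that does so.

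\medskip
\noindent\textit{Keywords:} Adaptive estimate, B-convexity, Exact constant, Gaussian process, Heavy tails, Minimax risk, Rademacher average, Small ball probability
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $n$ independent copies of a covariate $X$, with values in a metric space $(\cC,d)$, and of a response $Y$. Let $\Theta(x)$ be a characteristic of the law of $Y$ given $X=x$, with values in a Banach space $\cB$. The aim is to recover $\Theta(x)$ at a given point where $\Theta$ is H\"older continuous with exponent $\beta$. For a real response and a Euclidean covariate, the best rate is a power of $n$ \citep{stone}. For functional covariates it is much slower, and it depends on the small ball probability $\phi(h)=\PP[d(x,X)\le h]$.

Upper bounds for kernel estimates with Banach or Hilbert valued responses were given by \citet{dabo}, \citet{fltv} and \citet{lian}. Lower bounds over all estimates, for real responses, are due to \citet{gaiffas} for degenerate designs on the line, and to \citet{mas}, \citet{cr14} and \citet{meister} for functional covariates. \citet[end of Section~3]{meister} observed that the bias dominates, and asked whether sharp asymptotics hold as they do in deconvolution \citep{bt}. Among recent papers, \citet{amp} and \citet{liu} treat the integrated risk for maps between Hilbert spaces, and \citet{gd} treat a real response with a contaminated covariate.

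The closest work is that of \citet{cc}. They assume that $\log(1/\phi(h))$ is of order $m(h)=C_2h^{-t_2}(\log(1/h))^{t_3}$, that $\cB$ has type 2 and a Schauder basis, and that the error has a moment of order $\nu>2$. Their Theorems 5 and 7 identify $(m^{-1}(\log n))^\beta$ as the best rate among kernel estimates with deterministic bandwidths. They do not determine the constant, consider other estimates, or decide whether the assumptions are needed.

We settle these three questions. Theorem~\ref{thm:finite} gives the minimax risk up to absolute constants, with no assumption on $\phi$ or on the geometry of $\cB$. Theorem~\ref{thm:iff} shows, for $t_2>0$, exactly when the rate $(m^{-1}(\log n))^\beta$ is attainable. Theorem~\ref{thm:exact} gives the exact constant, and so answers Meister's question for the pointwise risk under any rapidly varying $\phi$. Theorem~\ref{thm:adapt} shows exactly when this constant can be attained without knowing the smoothness or the moment order.

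The connection between type and the law of large numbers is classical \citep{beck,hp}; see \citet{wcmr} for recent work on heavy tailed means in smooth Banach spaces. Lower bounds based on unobserved random signs are also standard, and \citet{hh} use them for Banach valued integration. Such bounds lose a constant factor. The main new tool here is Lemma~\ref{lem:shell}, a version with leading constant one that holds in every norm.

Section~\ref{sec:kernel} sets up the model. Section~\ref{sec:bv} bounds the variance term and discusses small ball probabilities. The minimax results are in Section~\ref{sec:rate}, and adaptation is in Section~\ref{sec:adapt}. Section~\ref{sec:conc} describes the limits of the results, and Section~\ref{sec:proofs} has the proofs.

\section{Kernel estimates}\label{sec:kernel}

Let $(\cC,d)$ be complete and separable. The law of $X$ and a point $x$ of its support are fixed, so that $\phi(h)>0$ for $h>0$. Let $\cG$ and $\cB$ be real separable Banach spaces, and let $\LL:\cG\to\cB$ be a known nonzero bounded linear map. We observe i.i.d.\ pairs $(X_i,Z_i)$, $1\le i\le n$, with $Z_i\in\cG$. A \emph{model} specifies the law of $Z$ given $X=z$ for every $z$. We write
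\[
F(z)=\E[Z\mid X=z],\qquad \Theta(z)=\LL F(z).
\]

Fix $b,\beta,\sigma>0$ and $q\in[1,2]$, and put $\omega(h)=b\min(h,1)^\beta$. Let $\psi:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$, and suppose that $\psi(t)/t^q$ is nondecreasing. The last requirement is automatic for $q=1$. The main example is $\psi(t)=t^\nu$ with $\nu\ge q$. The class $\cP$ consists of the models that satisfy the following conditions for all $z$.
\begin{itemize}
\item[B(i)] $\|\Theta(z)-\Theta(x)\|\le\omega(d(x,z))$.
\item[B(ii)] $\E[\psi(\|Z-F(z)\|/\sigma)\mid X=z]\le1$.
\end{itemize}
The maximal risk of an estimate $T$ and the minimax risk are
\[
\cR_n(T)=\sup_{\cP}\big(\E\|T-\Theta(x)\|^q\big)^{1/q},\qquad \cM_n=\inf_T\cR_n(T).
\]
The infimum is over all measurable functions of the sample. These may depend on $\cP$ and on the law of $X$.

The kernel $K$ satisfies $1\le K\le\kappa$ on $[0,1]$ and vanishes elsewhere. Let
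\[
D=\min_{i}d(x,X_i),\qquad N(h)=\#\{i:d(x,X_i)\le h\}.
\]
For $h>0$, put $H=\max(h,D)$, so that the window is never empty, and define
\[
\hT(h)=\sum_{i=1}^nW_i\,\LL Z_i,\qquad W_i=\frac{K(d(x,X_i)/H)}{\sum_jK(d(x,X_j)/H)}.
\]

Throughout, $\eps_1,\eps_2,\dots$ are independent symmetric signs. The space $\cB$ has \emph{type} $p\in[1,2]$ if $\E\|\sum\eps_iv_i\|^p\le c_p^p\sum\|v_i\|^p$ for some $c_p$ and all finite families $(v_i)$. Let $p_\cB$ be the supremum of these $p$. The space is \emph{B-convex} if $p_\cB>1$.

\begin{example}[Conditional mean]
Take $\cG=\cB$, $Z=Y$ and $\LL$ the identity. The spaces $L_p[0,1]$ with $1<p<2$ are B-convex but do not have type 2. The spaces $L_1[0,1]$ and $C[0,1]$ are not B-convex. For these, a general $\LL$ allows the moment condition to be imposed in a stronger norm than that of the loss.
\end{example}

\begin{example}[Nonlinear parameters]\label{ex:nonlin}
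\citet{cc} treat smooth functions of conditional means and local likelihood estimates through an expansion of the error. Its linear part is
\[
\LL\sum_iW_i\big\{F(X_i)-F(x)+\Psi_i-\E[\Psi_i\mid X_i]\big\},
\]
where $\Psi_i$ is a transform of the $i$th observation, and $\LL$ is a derivative or an inverse information matrix. This equals $\hT(h)-\Theta(x)$ for $Z_i=F(X_i)+\Psi_i-\E[\Psi_i\mid X_i]$.
\end{example}

\section{Bias-variance decomposition}\label{sec:bv}

We have $\hT(h)-\Theta(x)=B_n+V_n$, where
\[
B_n=\sum_iW_i\{\Theta(X_i)-\Theta(x)\},\qquad V_n=\sum_iW_i\,\LL\{Z_i-F(X_i)\}.
\]
By B(i), $\|B_n\|\le\omega(H)$. Below, $C$ denotes constants that do not depend on $n$ or $h$.

\subsection{Size of the variance term}

Call a family $g_1,\dots,g_k\in\cG$ \emph{admissible} if $k^{-1}\sum_i\psi(\|g_i\|)\le1$. For $u>0$, define
\[
\rho(u)=\sup\Big\{\E\Big\|\frac1k\sum_{i=1}^k\eps_i\LL g_i\Big\|:\ k\ge u,\ (g_i)_{i\le k}\text{ admissible}\Big\}.
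\]
This function is positive and nonincreasing, and $\rho(u)=\rho(\lceil u\rceil)$. By Jensen's inequality, it is at most $\|\LL\|\psi^{-1}(1)$. Lemma~\ref{lem:rho} shows that $\rho(u)\ge\rho(1)/\sqrt{2+2u}$. It also shows that $\rho(u)=O(u^{-1+1/p})$ when $\cB$ has type $p>1$ and $\psi(t)=t^\nu$ with $\nu\ge p$.

\begin{theorem}\label{thm:var}
Assume B(ii). If the bandwidth depends only on the covariates, then
\begin{equation}\label{eq:condvar}
\big(\E[\|V_n\|^q\mid X_1,\dots,X_n]\big)^{1/q}\le6\kappa\sigma\rho(N(H)).
\end{equation}
If $h$ is deterministic, then $(\E\|V_n\|^q)^{1/q}\le15\kappa\sigma\rho(n\phi(h))$.
\end{theorem}

Since $\PP[D>h]\le e^{-n\phi(h)}$ and $e^{-u/2}\le C\rho(u)$, it follows that
\begin{equation}\label{eq:upper}
\cR_n(\hT(h))\le\omega(h)+be^{-n\phi(h)/2}+15\kappa\sigma\rho(n\phi(h))\le\omega(h)+C\rho(n\phi(h)).
\end{equation}

The theorem also applies to Example~\ref{ex:nonlin}. Let $h\to0$ and $n\phi(h)\to\infty$, and suppose that an estimate $\tilde\vartheta_n$ of a parameter $\vartheta$ satisfies
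\[
\tilde\vartheta_n-\vartheta=B_n+V_n+o_\PP\big(h^\beta+\rho(n\phi(h))\big).
\]
By the lower bound on $\rho$, this is implied by the remainder condition of \citet{cc}. Then
\begin{equation}\label{eq:general}
\|\tilde\vartheta_n-\vartheta\|\le(1+o_\PP(1))\,bh^\beta+O_\PP\big(\rho(n\phi(h))\big).
\end{equation}
Here B(i) and B(ii) are needed only in a neighborhood of $x$. Indeed, $\PP[D\le h]\to1$, so we may replace $Z$ by $F(x)$ outside that neighborhood.

\subsection{The small ball probability function}

\citet{cc} assume that, for small $h$,
\begin{equation}\label{eq:sb}
C_1h^{t_1}e^{-m(h)}\le\phi(h)\le C_3h^{t_4}e^{-(C_4/C_2)m(h)},\qquad m(h)=C_2h^{-t_2}\big(\log(1/h)\big)^{t_3},
\end{equation}
with $C_i>0$ and $t_i\ge0$. For large $u$ we write
\[
a(u)=\big(m^{-1}(\log u)\big)^\beta,
\]
so that their rate is $a(n)$. Our exact results need no formula for $\phi$. They use one of the following conditions.
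\begin{itemize}
\item[C(i)] For each $s\in(0,1)$, $\phi(sh)/\phi(h)\to0$ as $h\to0$.
\item[C(ii)] For each $s\in(0,1)$ and $A>0$, $\phi(sh)/\phi(h)\le h^A$ for all small $h$.
\end{itemize}
The ratio $\phi(sh)/\phi(h)$ was used in functional regression by \citet{fmv}. Condition C(i) is called rapid variation. \citet{mas} established it for centered balls in a Hilbert space, for a class of covariates with independent scores.

If \eqref{eq:sb} holds with $C_2=C_4$, then
\[
\log\{\phi(h)/\phi(sh)\}=m(sh)-m(h)+O(\log(1/h)),
\]
and the last term is $O(1)$ when $t_1=t_4$. Hence C(ii) holds if $t_2>0$ or $t_3>2$. If $t_2=0$, $t_1=t_4$ and $1<t_3\le2$, then C(i) holds and C(ii) fails.

For a centered Gaussian element $G$ of a separable Banach space $\cC$, let
\[
\tau_k=\sup_{E\subset\cC^*,\ \dim E=k}\ \min_{f\in E,\ \|f\|=1}\big(\E f(G)^2\big)^{1/2}.
\]
All $\tau_k$ are positive if the support of $G$ is infinite dimensional.

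\begin{proposition}\label{prop:gauss}
Let $X=G+X^\circ$, where $G$ is centered Gaussian with infinite dimensional support, and $X^\circ$ is any random element independent of $G$. For every center $x$ and all $h>0$, $s\in(0,1)$ and $k\ge1$,
\[
\phi(sh)\le s^k\exp\{h^2/(2\tau_{k+1}^2)\}\,\phi(h).
\]
Consequently, C(i) holds at every point of the support of $X$. If $\log(1/\tau_k)=o(k)$, so does C(ii).
\end{proposition}

If $\cC$ embeds with norm at most one in a Hilbert space where $G$ has covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then $\tau_k\ge\sqrt{\lambda_k}$. To see this, let $E$ be spanned by the first $k$ eigenvectors. So C(ii) holds for Brownian motion, fractional Brownian motion and Brownian sheets, in the supremum norm and in $L_p$ for $p\ge2$.

\section{Convergence rate}\label{sec:rate}

The first result holds for every covariate distribution and every pair of spaces $\cG,\cB$.

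\begin{theorem}\label{thm:finite}
For all $n\ge1$ and $h>0$,
\begin{align}
\cM_n&\ge\omega(h)\,(1-\phi(h))^n,\label{eq:empty}\\
\cM_n&\ge\omega(h)\Big[1-18\Big(\frac{\omega(h)}{\sigma\rho(n\phi(h))}\Big)^{1/3}\Big].\label{eq:lower}
\end{align}
Further, with
\[
\Delta_n=\big(\E\,\omega(D)^q\big)^{1/q}+\inf_{h>0}\big\{\omega(h)+\sigma\rho(n\phi(h))\big\},
\]
we have
\begin{equation}\label{eq:twosided}
10^{-6}\Delta_n\le\cM_n\le\inf_{h>0}\cR_n(\hT(h))\le15\kappa\Delta_n.
\end{equation}
\end{theorem}

The uniform kernel has $\kappa=1$. Thus no estimate improves on the best local average by more than an absolute factor.

\subsection{Necessary and sufficient conditions for the logarithmic rate}

\begin{theorem}\label{thm:iff}
Assume \eqref{eq:sb} with $t_2>0$. Then $\liminf\cM_n/a(n)>0$, and the following are equivalent.
\begin{itemize}
\item[(a)] There are deterministic $h_n\to0$ with $n\phi(h_n)\to\infty$ and $\cR_n(\hT(h_n))=O(a(n))$.
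\item[(b)] Some sequence of estimates satisfies $\|T_n-\Theta(x)\|=O_\PP(a(n))$ under each fixed model in $\cP$.
\item[(c)] $\rho(n)=O(a(n))$.
\end{itemize}
If $\LL$ is the identity, these are also equivalent to
\begin{itemize}
\item[(d)] $\cB$ is B-convex, and $t/\psi(t)=O(a(t))$ as $t\to\infty$.
\end{itemize}
For any $\LL$, if $C_2=C_4$ and $\rho(n)=o(a(n))$, then $\cM_n\sim b\,a(n)$.
\end{theorem}

The assumptions of \citet{cc} give $\rho(n)=O(n^{-1/2})$, whereas (c) asks only for logarithmic decay. Under (c), the bandwidth $h_n=2m^{-1}(\log n)$ works in (a). By \eqref{eq:general}, it also gives the rate $a(n)$ for their whole class of estimates. For Brownian motion, $t_2=2$ and $t_3=0$, so the moment condition in (d) says that $\psi(t)$ is at least of order $t(\log t)^{\beta/2}$.

\subsection{The exact constant and the dominance of the bias}

Define
\[
h_n^*=\inf\{h>0:\ \omega(h)\ge\sigma\rho(n\phi(h))\}.
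\]

\begin{theorem}\label{thm:exact}
Let $\cB$ be B-convex, let $\psi(t)=t^\nu$ with $\nu>1$, and assume C(i). Then, for every $q\in[1,\min(\nu,2)]$,
\[
\cM_n\sim b\,(h_n^*)^\beta .
\]
There are deterministic $h_n\sim h_n^*$ such that $\rho(n\phi(h_n))=o(h_n^\beta)$ and $\cR_n(\hT(h_n))\sim\cM_n$.
\end{theorem}

So the largest possible bias accounts for the whole minimax risk, and every kernel of the kind in Section~\ref{sec:kernel} is asymptotically efficient. By Proposition~\ref{prop:gauss}, this applies to all infinite dimensional Gaussian covariates. With these bandwidths, the right side of \eqref{eq:general} is $(1+o_\PP(1))\,b(h_n^*)^\beta$.

\begin{corollary}\label{cor:explicit}
Let $\cB$ be B-convex, let $\psi(t)=t^\nu$ with $\nu>1$, and assume \eqref{eq:sb} with $C_2=C_4$.
\begin{itemize}
\item[(a)] If $t_2>0$ or $t_3>2$, then $\cM_n\sim b\,a(n)$. If $t_2=0$ and $t_3=2$, then $\cM_n\asymp a(n)$.
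\item[(b)] Let $t_2=0$, $1<t_3\le2$ and $t_1=t_4$, and let $\LL$ be the identity. With $\gamma_0=1-1/\min(\nu,p_\cB)$,
\[
\log\frac{\cM_n}{b\,a(n)}\sim\frac{\beta(t_1+\beta/\gamma_0)}{C_2t_3}\Big(\frac{\log n}{C_2}\Big)^{(2-t_3)/t_3}.
\]
\end{itemize}
\end{corollary}

For example, Brownian motion in $C[0,1]$ has $\phi(h)\sim(4/\pi)e^{-\pi^2/(8h^2)}$ at $x=0$, and so
\[
\cM_n\sim b\Big(\frac{\pi^2}{8\log n}\Big)^{\beta/2}.
\]
In part (b), the response space and the moment order affect the constant when $t_3=2$, and they affect the rate when $t_3<2$. In particular, $a(n)$ is not the minimax rate for $1<t_3<2$. The statement of Theorem~5 in \citet{cc} admits this range, although their discussion of \eqref{eq:sb} takes $t_3$ to be an integer.

\section{Adaptive selection of bandwidths}\label{sec:adapt}

The selection rule of \citet{cc}, which extends that of \citet{cr16}, needs exponential moments and a bound on the scale of the error. \citet{meister} showed that a deterministic bandwidth free of $\beta$ gives the right order when the decay of $\phi$ is known and of the form $\exp(-ch^{-t_2})$. We use the bandwidth
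\[
\hat h=\min\big\{h\ge D:\ \log N(h)\cdot\log(h/D)\ge\log(1/D)\big\},\qquad n\ge2,
\]
which depends only on the distances $d(x,X_i)$. Under C(i), $X$ has no atom at $x$, so $D>0$ almost surely. The minimum then exists by right continuity. Let
\[
r_n=\inf\{h>0:\ n\phi(h)\ge1\}.
\]

\begin{theorem}\label{thm:adapt}
Let $\cB$ be B-convex, assume C(i), and consider the classes $\cP$ with $\psi(t)=t^\nu$.
\begin{itemize}
\item[(a)] If C(ii) holds, then for all $b,\beta,\sigma>0$, $\nu>1$ and $q\in[1,\min(\nu,2)]$,
\[
\cR_n(\hT(\hat h))\sim\cM_n\sim b\,r_n^\beta .
\]
\item[(b)] If C(ii) fails, there are two choices of $(b,\beta,\sigma,\nu)$ with $\nu>1$ such that, for $q=1$, no sequence of estimates satisfies $\cR_n(T_n)\sim\cM_n$ for both.
\end{itemize}
\end{theorem}

Thus, under C(i), if any estimate is asymptotically minimax for all these classes, then $\hT(\hat h)$ is, although it does not use the law of $X$.

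\section{Concluding remarks}\label{sec:conc}

When $\beta\le1$, every model used for a lower bound in Section~\ref{sec:rate} satisfies $\|\Theta(z)-\Theta(z')\|\le\omega(d(z,z'))$ for all $z,z'$. The results of that section therefore hold unchanged for this global H\"older class. When $\beta>1$, condition B(i) is a flatness condition at $x$, as in \citet{cc}. Classes defined by Taylor expansions are not treated here.

The bound \eqref{eq:lower} lets the error distribution range over B(ii). The bound \eqref{eq:empty}, which suffices under C(ii), uses only two models that agree outside a ball. It therefore holds with any one fixed additive error distribution. For small $h$, it also holds for any nonlinear parameter whose range contains a segment, such as the parameter of a likelihood model, over the class in which that parameter satisfies B(i).

We have not found the exact constant for general covariates that violate C(i), nor the price of adaptation when C(ii) fails. The limits above may be approached slowly, and we make no claim about the performance of $\hat h$ in small samples.

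\section{Proofs and mathematical details}\label{sec:proofs}

We use the following known facts, where $v_i\in\cB$ and $q\ge1$.
\begin{itemize}
\item[(F1)] For independent centered $\xi_i\in\cB$, $\E\|\sum\xi_i\|^q\le2^q\,\E\|\sum\eps_i\xi_i\|^q$. If $|\alpha_i|\le1$, then $\E\|\sum\alpha_i\eps_iv_i\|^q\le\E\|\sum\eps_iv_i\|^q$ \citep[Lemma~6.3 and Theorem~4.4]{lt}.
\item[(F2)] $\E\|\sum\eps_iv_i\|^2\le2(\E\|\sum\eps_iv_i\|)^2$ \citep{lo}.
\item[(F3)] If $p=p_\cB<2$, then for each $k$ there are $v_1,\dots,v_k$ such that $\frac12\|\alpha\|_p\le\|\sum\alpha_iv_i\|\le\|\alpha\|_p$ for all $\alpha\in\mathbb R^k$ \citep{mp}.
\end{itemize}

\subsection{Small ball probabilities of Gaussian covariates}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The factor in the inequality does not depend on $x$. Conditioning on $X^\circ$, we may therefore take $X=G$.

Let $0<\tau<\tau_{k+1}$, and choose $E\subset\cC^*$ of dimension $k+1$ on which $\E f(G)^2\ge\tau^2\|f\|^2$. Choose $f_1,\dots,f_k\in E$ such that $f_i(x)=0$ and the variables $\xi_i=f_i(G)$ are independent standard normal. Put $v_i=\E[\xi_iG]$ and $G'=G-\sum\xi_iv_i$. Then $G'$ is independent of $(\xi_i)$, $f_i(v_j)=\II(i=j)$ and $f_i(G')=0$. Given $G'$, consider the closed convex sets
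\[
A_h=\Big\{t\in\mathbb R^k:\ \Big\|G'+\sum_it_iv_i-x\Big\|\le h\Big\}.
\]
For $t\in A_h$, apply the functional $\sum t_if_i$, whose norm is at most $|t|/\tau$. This gives $|t|^2\le|t|h/\tau$. So on $A_h$ the density of $(\xi_i)$ lies between $(2\pi)^{-k/2}e^{-h^2/(2\tau^2)}$ and $(2\pi)^{-k/2}$.

By the triangle inequality,
\[
A_h\supset A_{sh}+\frac{1-s}{2s}(A_{sh}-A_{sh}).
\]
The Brunn--Minkowski inequality now gives $\operatorname{vol}(A_h)^{1/k}\ge s^{-1}\operatorname{vol}(A_{sh})^{1/k}$. Combining this with the density bounds and integrating over $G'$ proves the stated inequality.

For C(i), let $h\to0$ and then $k\to\infty$. For C(ii), take $k=\lceil A\log(1/h)\rceil$. If $\log(1/\tau_k)=o(k)$, then $\tau_{k+1}\ge h$ for small $h$. Hence $\phi(sh)/\phi(h)\le e^{1/2}h^{A\log(1/s)}$, and $A$ is arbitrary.
\end{proof}

\subsection{Proofs of theorems}

Lemmas~\ref{lem:rho} and~\ref{lem:shell} are proved in Section~\ref{sec:lemmas}, independently of the theorems.

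\begin{proof}[Proof of Theorem~\ref{thm:var}]
Condition on the covariates, and write $N=N(H)$ and $e_i=(Z_i-F(X_i))/\sigma$. Exactly $N$ weights are nonzero, and each is at most $\kappa/N$. Summing over these indices and using (F1), (F2) and Lemma~\ref{lem:rho}(a), we get
\begin{align*}
\E\|V_n\|^q&\le(2\kappa\sigma)^q\,\E\Big\|\frac1N\sum\eps_i\LL e_i\Big\|^q\\
&\le\big(2\sqrt2\kappa\sigma\rho(N)\big)^q\,\E\Big[1+\frac1N\sum\psi(\|e_i\|)\Big]\le2\big(2\sqrt2\kappa\sigma\rho(N)\big)^q.
\end{align*}
This proves \eqref{eq:condvar}.

Now let $h$ be deterministic and $u=n\phi(h)$. We have $N\ge(N(h)+1)/2$. Since $N(h)$ is binomial with mean $u$, $\E[1/(N(h)+1)]\le1/u$. By Lemma~\ref{lem:rho}(b),
\[
\E\rho(N)^2\le2\rho(u)^2\,\E[1+u/N]\le6\rho(u)^2.
\]
The second claim follows because $q\le2$ and $6\sqrt6<15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $g\in\cG$ with $\|\LL g\|=1$. The two models $Z=\pm(\omega(h)-\omega(d(x,X)))_+\,g$ belong to $\cP$. They produce the same data when $D>h$, and their values of $\Theta(x)$ are $2\omega(h)$ apart. This gives \eqref{eq:empty}. Inequality \eqref{eq:lower} is Lemma~\ref{lem:shell} with $r=\omega(h)$ and $u=n\phi(h)$.

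The upper bound in \eqref{eq:twosided} follows from $\omega(H)\le\omega(h)+\omega(D)$ and Theorem~\ref{thm:var}. For the lower bound, we treat the two terms of $\Delta_n$ separately.

Let $\chi(t)=\eps_j$ for $2^{-j}b<t\le2^{1-j}b$, $j\ge1$. For every choice of signs, the model
\[
Z=g\int_{\omega(d(x,X))}^b\chi(t)\,dt
\]
belongs to $\cP$. Given covariates with $\omega(D)>0$, let $j\ge1$ be the least index with $2^{1-j}b\le\omega(D)$. Then $2^{-j}b\ge\omega(D)/4$. Reversing $\eps_j$ leaves the data unchanged and moves $\Theta(x)$ by a distance $2^{1-j}b$. Averaging over the signs and the covariates gives
\[
\cM_n\ge\tfrac14\big(\E\,\omega(D)^q\big)^{1/q}.
\]

Next, let $\Lambda$ be the infimum in $\Delta_n$, and put $r=10^{-5}\Lambda$. This is positive, since $\Lambda\ge\sigma\rho(n)$. If $r\le b$, choose $h$ with $\omega(h)=r$ and put $u=n\phi(h)$. If $r>b$, put $u=n$, and note that $\rho(n\phi(h))=\rho(n)$ for large $h$. In both cases $\Lambda\le r+\sigma\rho(u)$. Lemma~\ref{lem:shell} gives
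\[
\cM_n\ge r\big[1-18(10^5-1)^{-1/3}\big]\ge r/2.
\]
Hence $\Delta_n\le(4+2\cdot10^5)\cM_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Put $\bar h=m^{-1}(\log n)$. For fixed $\lambda>0$, we have $m(\lambda h)/m(h)\to\lambda^{-t_2}$ and $\log(1/h)=o(m(h))$ as $h\to0$. It follows that $a(u)=u^{-o(1)}$, and that $a(u^c)=O(a(u))$ for each $c>0$. By \eqref{eq:sb},
\[
1-\lambda^{-t_2}+o(1)\le\frac{\log(n\phi(\lambda\bar h))}{\log n}\le1-\frac{C_4}{C_2}\lambda^{-t_2}+o(1).
\]
If $\lambda^{t_2}<C_4/C_2$, then $n\phi(\lambda\bar h)\to0$, and \eqref{eq:empty} gives $\cM_n\ge(\lambda^\beta-o(1))\,b\,a(n)$. If $\lambda>1$, then $n\phi(\lambda\bar h)\ge n^c$ for some $c>0$ and all large $n$, and \eqref{eq:upper} gives
\[
\cR_n(\hT(\lambda\bar h))\le\lambda^\beta b\,a(n)+C\rho(n^c).
\]
These bounds prove the first and last assertions, and also that (c) implies (a). By Markov's inequality, (a) implies (b).

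\emph{(b) implies (c).} We pass from a Bayes bound to a fixed model by Fatou's lemma, as is usual for individual lower bounds \citep[Chapter~3]{gkkw}. Suppose that (c) fails. Then there are $n_j\uparrow\infty$ and admissible families $(g_{ji})_{i\le k_j}$ with $k_j\ge n_j$ such that
\[
S_j=\frac1{k_j}\sum_i\eps_{ji}\LL g_{ji}\quad\text{satisfies}\quad s_j:=\E\|S_j\|\ge4^ja(n_j).
\]
Given the signs, draw a label $(j,i)$ with probability $2^{-j}/k_j$, independently of $X$, and put $Z=(\sigma/2)\eps_{ji}g_{ji}$. Then $\Theta$ is the constant $(\sigma/2)\sum_j2^{-j}S_j$. For any integrable $Z$, convexity gives
\begin{equation}\label{eq:center}
\E\psi(\|Z-\E Z\|/\sigma)\le\E\psi(2\|Z\|/\sigma).
\end{equation}
So all these models belong to $\cP$.

Let the signs be random, and take a sample of size $n_j$. Let $Q_j$ be the part of the sum $S_j$ whose labels were not drawn. Each label of block $j$ is missed with the same probability, which is at least $1-n_j2^{-j}/k_j\ge1/2$. Jensen's inequality gives $\E\|Q_j\|\ge s_j/2$, while (F1) and (F2) give $\E\|Q_j\|^2\le2s_j^2$. By the Paley--Zygmund inequality, $\PP[\|Q_j\|\ge s_j/4]\ge1/32$.

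Reversing the signs that occur in $Q_j$ preserves the data, $\|Q_j\|$ and the joint law of signs and labels. It moves $\Theta(x)$ by a distance $\sigma2^{-j}\|Q_j\|$. Hence, for any estimates $T_n$,
\[
\PP\big[\|T_{n_j}-\Theta(x)\|\ge\sigma2^{j-3}a(n_j)\big]\ge1/64.
\]
Let $\pi_j$ be the conditional probability of this event given the signs. Fatou's lemma gives $\E\limsup\pi_j\ge1/64$. So $\limsup\pi_j\ge1/64$ for some fixed sequence of signs, and (b) fails.

\emph{(c) is equivalent to (d).} Let $\LL$ be the identity, and assume (c). If $p_\cB=1$, then (F3) gives $\rho\ge\psi^{-1}(1)/2$, which contradicts (c). So $\cB$ is B-convex. For large $t$, the integer $k=\lceil\psi(t)\rceil$ satisfies $\sqrt t\le k\le2\psi(t)$. One vector of norm $t$ together with $k-1$ zero vectors is an admissible family. Therefore
\[
\frac t{2\psi(t)}\le\rho(\sqrt t)=O(a(\sqrt t))=O(a(t)).
\]

Conversely, assume (d). Let $\cB$ have type $p>1$, and put $\gamma=1-1/p$. Split an admissible family of size $k$ at the level $t=k^{\gamma/2}$. By the type inequality, the vectors of norm at most $t$ contribute at most $c_pk^{-\gamma/2}$ to the average defining $\rho$. The others satisfy $\|g_i\|\le\psi(\|g_i\|)\,t/\psi(t)$, so they contribute at most $t/\psi(t)$. Both bounds are $O(a(k))$. Since $a$ is decreasing, (c) follows.
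\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose $p\in(1,\nu]$ such that $\cB$ has type $p$, and put $\gamma=1-1/p$. By Lemma~\ref{lem:rho}(c), $\rho(u)\to0$, and so $h^*=h_n^*\to0$. Also $h^*>0$, since $\rho(n\phi(h))\ge\rho(n)>0$. By monotonicity, the inequality $\omega(h)\ge\sigma\rho(n\phi(h))$ holds for $h>h^*$ and fails for $h<h^*$.

Fix $\lambda>1$, and put $u=n\phi(\sqrt\lambda h^*)$ and $v=n\phi(\lambda h^*)$. Then $\sigma\rho(u)\le\omega(\sqrt\lambda h^*)\to0$, so $u\to\infty$. By C(i), $u/v\to0$. Lemma~\ref{lem:rho}(c) gives
\[
\rho(n\phi(\lambda h^*))=o(\rho(u))=o\big((h^*)^\beta\big).
\]
This remains true for a sequence $\lambda_n$ that decreases to $1$ slowly enough. With $h_n=\lambda_nh^*$, inequality \eqref{eq:upper} gives $\cR_n(\hT(h_n))\le(1+o(1))\,b(h^*)^\beta$.

Now fix $\lambda\in(0,1)$, and put $u=n\phi(\lambda h^*)$ and $v=n\phi(\sqrt\lambda h^*)$. Then $\omega(\lambda h^*)<\sigma\rho(v)$ and $u/v\to0$. If $u\ge1$, Lemma~\ref{lem:rho}(c) gives
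\[
\frac{\omega(\lambda h^*)}{\sigma\rho(u)}\le\frac{\rho(v)}{\rho(u)}\le C(u/v)^\gamma.
\]
If $u<1$, the left side equals $\omega(\lambda h^*)/(\sigma\rho(1))$. So the left side tends to zero, and \eqref{eq:lower} gives $\cM_n\ge(\lambda^\beta-o(1))\,b(h^*)^\beta$. Finally, let $\lambda\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
By Lemma~\ref{lem:rho}(c), $\rho(u)=O(u^{-\gamma})$ for some $\gamma>0$. So the case $t_2>0$ follows from Theorem~\ref{thm:iff}. Let $t_2=0$ and $\bar y=(\log n/C_2)^{1/t_3}$, so that $a(n)=e^{-\beta\bar y}$.

(a) For fixed $\lambda>0$ and large $n$,
\[
\log\big(n\phi(\lambda e^{-\bar y})\big)=(C_2t_3\log\lambda+o(1))\,\bar y^{\,t_3-1}+O(\bar y),
\]
where the constant in $O(\bar y)$ does not depend on $\lambda$. Suppose that $t_3>2$. Then $n\phi(\lambda e^{-\bar y})\to0$ for every $\lambda<1$, and $\rho(n\phi(\lambda e^{-\bar y}))=o(a(n))$ for every $\lambda>1$. If $t_3=2$, the same two statements hold for small enough and large enough $\lambda$, respectively. Now apply \eqref{eq:empty} and \eqref{eq:upper}.

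(b) We first check that $\rho(u)=u^{-\gamma_0+o(1)}$. The upper bound is Lemma~\ref{lem:rho}(c) with $p\uparrow\min(\nu,p_\cB)$. For the lower bound, a single vector of norm $k^{1/\nu}$ gives $\rho(k)\ge k^{1/\nu-1}$. Also $\rho(k)$ is at least a constant times $k^{1/p_\cB-1}$, by (F3) if $p_\cB<2$ and by Lemma~\ref{lem:rho}(b) if $p_\cB=2$.

For $c>0$, let $y_c$ solve $C_2y^{t_3}+(t_1+c)y=\log n$. Then $n\phi(e^{-y_c})\asymp e^{cy_c}$, and hence
\[
\rho(n\phi(e^{-y_c}))=e^{-(c\gamma_0+o(1))y_c}.
\]
For large $n$, it follows that $h_n^*\le e^{-y_c}$ if $c>\beta/\gamma_0$, and $h_n^*\ge e^{-y_c}$ if $c<\beta/\gamma_0$. Since $y_c\sim\bar y$, the mean value theorem gives
\[
\bar y-y_c\sim\frac{t_1+c}{C_2t_3}\,\bar y^{\,2-t_3}.
\]
Condition C(i) holds, so by Theorem~\ref{thm:exact} the logarithm in the statement equals $\beta(\bar y+\log h_n^*)+o(1)$. Letting $c\to\beta/\gamma_0$ from both sides proves (b).
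\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
(a) Let $\gamma>0$ satisfy $\rho(u)=O(u^{-\gamma})$. Write $r=r_n$. Then $0<r\to0$, $n\phi(r)\ge1$, and $n\phi(h)<1$ for $h<r$. Fix $s=e^{-\delta}$ with $0<\delta<\gamma/(3\beta)$, and fix $A>\max(1/\delta,2\beta)$. Apply C(ii) between the radii $sr$ and $\sqrt s\,r$, and between $r$ and $r/s$. For large $n$, this gives
\[
n\phi(sr)\le r^A,\qquad n\phi(r/s)\ge2r^{-A}.
\]
By \eqref{eq:empty}, $\cM_n\ge(s^\beta-o(1))\,br^\beta$.

By the union bound and Chebyshev's inequality, the event
\[
\Omega=\{D>sr,\ N(r/s)\ge r^{-A}\}
\]
has probability at least $1-3r^A$. On $\Omega$ we have $sr<D\le r/s$. For $h=r/s^2$ and large $n$, it follows that
\[
\log N(h)\cdot\log(h/D)\ge A\delta\log(1/r)\ge\log(1/(sr))\ge\log(1/D).
\]
Hence $\hat h\le r/s^2$ and $\log(\hat h/D)\le3\delta$. The inequality defining $\hat h$ then gives
\[
N(\hat h)\ge D^{-1/(3\delta)}\ge(s/r)^{1/(3\delta)}.
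\]
By the choice of $\delta$, $\rho(N(\hat h))=o(r^\beta)$ uniformly on $\Omega$.

By \eqref{eq:condvar}, the $L_q$ error given the covariates is at most $(s^{-2\beta}+o(1))\,br^\beta$ on $\Omega$. Off $\Omega$, it is at most $b+6\kappa\sigma\rho(1)$. Therefore
\[
\cR_n(\hT(\hat h))\le(s^{-2\beta}+o(1))\,br^\beta+O(r^{A/2}).
\]
The last term is $o(r^\beta)$. Letting $s\uparrow1$ proves (a).

(b) Since C(ii) fails, there are $s\in(0,1)$, $A>0$ and a sequence $h\to0$ along which $\phi(h)\le h^{-A}\phi(sh)$. All limits below are along this sequence. Fix $g$ with $\|\LL g\|=1$, and take $b=1$ and $\sigma=2\|g\|$ in both classes.

The first class has $\beta=1$ and $\nu=2$. Let $\gamma>0$ be such that $\rho(u)=O(u^{-\gamma})$ for this class, and put
\[
n=\lceil h^{-2/\gamma}/\phi(sh)\rceil,\qquad\alpha=A+2/\gamma+1.
\]
Then $1\le n\phi(h)\le2h^{1-\alpha}$. By \eqref{eq:upper} with bandwidth $sh$, the minimax risk of the first class is at most $sh+O(h^2)$.

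The second class has $\beta=4$ and $\nu=\alpha/(\alpha-1)$. By C(i), for each $A'$ we have $\phi(2t)\ge2^{A'}\phi(t)$ for all small $t$. Iterating this shows that $n\phi(\sqrt h)\ge\phi(\sqrt h)/\phi(h)$ grows faster than every power of $1/h$. By \eqref{eq:upper} with bandwidth $\sqrt h$ and Lemma~\ref{lem:rho}(c), the minimax risk of the second class is $O(h^2)$.

Consider two models, both with $Z=hg$ when $d(x,X)>h$. When $d(x,X)\le h$, the first has $Z=0$. The second has $Z=h^{1-\alpha}\xi g$ there, where $\xi$ is Bernoulli with mean $h^\alpha$. The first model lies in the first class and has $\Theta(x)=0$. The second has $\Theta\equiv h\LL g$, and it lies in the second class by \eqref{eq:center}, since $\E(h^{1-\alpha}\xi)^\nu=1$. With common covariates, the two samples differ with probability at most $n\phi(h)h^\alpha\le2h$.

Suppose that $T_n$ is asymptotically minimax for the second class. By Markov's inequality, $\|T_n-h\LL g\|\le h^{3/2}$ with probability tending to one under the second model. The same then holds under the first model. So the risk of $T_n$ over the first class is at least $(1-o(1))h$, whereas the minimax risk is at most $(s+o(1))h$.
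\end{proof}

\subsection{Results required to prove the theorems}\label{sec:lemmas}

\begin{lemma}\label{lem:rho}
For a family $\mathbf g=(g_1,\dots,g_k)$ in $\cG$, write $\mu(\mathbf g)=\E\|k^{-1}\sum\eps_i\LL g_i\|$.
\begin{itemize}
\item[(a)] If $p\ge1$ and $\psi(t)/t^p$ is nondecreasing, then
\[
\mu(\mathbf g)^p\le\rho(k)^p\Big(1+\frac1k\sum_i\psi(\|g_i\|)\Big).
\]
\item[(b)] If $\mathbf g'$ is obtained by repeating each $g_i$ exactly $j$ times, then $\mu(\mathbf g')\ge\mu(\mathbf g)/\sqrt{2j}$. Consequently,
\[
\rho(v)^2\le2(1+u/v)\rho(u)^2\qquad\text{for all }u,v>0.
\]
\item[(c)] If $\cB$ has type $p>1$ and $\psi(t)/t^p$ is nondecreasing, then for some $C$,
\[
\rho(v)\le C(u/v)^{1-1/p}\rho(u)\qquad\text{for all }1\le u\le v.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\lambda^p=1+k^{-1}\sum\psi(\|g_i\|)$. Since $\lambda\ge1$, we have $\psi(t/\lambda)\le\psi(t)/\lambda^p$. So the family $(g_i/\lambda)$ is admissible.

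(b) We have $\mu(\mathbf g')=\E\|(jk)^{-1}\sum_i\eps_i|\zeta_i|\LL g_i\|$, where the $\zeta_i$ are independent sums of $j$ further signs. By (F2), $\E|\zeta_i|\ge\sqrt{j/2}$. Jensen's inequality, applied to the $|\zeta_i|$, gives the first claim. Repetition preserves admissibility, so $\rho(jv)\ge\rho(v)/\sqrt{2j}$. Now take $j=\lceil u/v\rceil$ and use $\rho(u)\ge\rho(jv)$.

(c) Take an admissible family of size $k\ge v$. Split it into blocks whose sizes $k_j$ satisfy $\lceil u\rceil\le k_j<2\lceil u\rceil\le4u$. Let $S_j$ be the sum of $\eps_i\LL g_i$ over block $j$. By (F2) and part (a),
\[
\E\|S_j\|^p\le2\rho(u)^p(4u)^{p-1}\Big(k_j+\sum_{i\text{ in block }j}\psi(\|g_i\|)\Big).
\]
The $S_j$ are independent and symmetric, so the type inequality gives
\[
\E\Big\|\sum_jS_j\Big\|^p\le c_p^p\sum_j\E\|S_j\|^p\le4c_p^p\,\rho(u)^p(4u)^{p-1}k.
\]
Divide by $k^p$ and take $p$th roots.
\end{proof}

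To obtain leading constant one, the prior must put $\Theta(x)$ close to the sphere of radius $r$. The norm of a Rademacher sum need not concentrate. We therefore condition it to lie in a thin shell, rescale that shell to radius $r$, and integrate over all shells.

\begin{lemma}\label{lem:shell}
Let $r,u>0$ satisfy $u\ge n\,\PP[\omega(d(x,X))<r]$. Then
\[
\cM_n\ge r(1-18\eta),\qquad\text{where }\eta=\Big(\frac r{\sigma\rho(u)}\Big)^{1/3}.
\]
\end{lemma}

\begin{proof}
We may assume that $\eta<1/18$. Put $\ell=\lceil\eta^{-2}\rceil\le2\eta^{-2}$ and $\delta=5\eta<1$.

\emph{Step 1: the models.} Choose an admissible family of size at least $u$ with $\mu\ge\rho(u)/\sqrt2$, and repeat each of its members $\ell^2$ times. This gives an admissible family $g_1,\dots,g_k$ with $k\ge u\ell^2$. By Lemma~\ref{lem:rho}(b),
\begin{equation}\label{eq:ES}
S=\frac1k\sum_{i=1}^k\eps_i\LL g_i\quad\text{satisfies}\quad\E\|S\|\ge\frac{\rho(u)}{2\ell}.
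\end{equation}
Let $w(z)=(1-\omega(d(x,z))/r)_+$. For fixed signs and $y\ge y_0:=2r/\sigma$, consider the model
\begin{equation}\label{eq:model}
Z=\frac ry\,w(X)\,\eps_Ig_I,
\end{equation}
where the label $I$ is uniform on $\{1,\dots,k\}$ and independent of $X$. Condition B(ii) holds by \eqref{eq:center}, since $r/y\le\sigma/2$. Also $\Theta(z)=(r/y)w(z)S$ and $w(x)=1$. Thus B(i) holds whenever $\|S\|\le y$.

\emph{Step 2: the observed part of $S$.} Let the signs be random and independent of the pairs $(X_j,I_j)$, $j\le n$. Put
\[
\mathcal O=\{I_j:\ w(X_j)>0\},\qquad U=\frac1k\sum_{i\in\mathcal O}\eps_i\LL g_i,\qquad N_0=\#\{j:\ w(X_j)>0\}.
\]
Then $\E N_0\le u$. Given the pairs, $kU$ is a Rademacher sum of the $N_0$ vectors $\LL g_{I_j}$ with $w(X_j)>0$, where each repeated occurrence of a label is replaced by the zero vector. Apply Lemma~\ref{lem:rho}(a) with $p=1$, and average over the labels using $\E\psi(\|g_I\|)\le1$. For $N_0\ge1$, this and Lemma~\ref{lem:rho}(b) give
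\[
\E\big[k\|U\|\mid X_1,\dots,X_n\big]\le2N_0\rho(N_0)\le2\sqrt2\,\rho(u)\sqrt{N_0(N_0+u)}.
\]
The outer inequality also holds for $N_0=0$. By the Cauchy--Schwarz inequality, $\E\sqrt{N_0(N_0+u)}\le\sqrt2\,u$. Therefore
\begin{equation}\label{eq:EU}
\E\|U\|\le\frac{4u\rho(u)}k\le\frac{4\rho(u)}{\ell^2}.
\end{equation}

\emph{Step 3: one shell.} Reverse all signs outside $\mathcal O$. This is an involution that preserves the joint law of signs, covariates and labels. It leaves the data from \eqref{eq:model} unchanged, and it turns $S$ into $S'=2U-S$. Define the intervals
\[
J=\big[\|S\|,(1+\delta)\|S\|\big],\qquad J'=\big[\|S'\|,(1+\delta)\|S'\|\big].
\]
Let $T$ be an estimate with $R=\cR_n(T)<\infty$, and let $T_y$ be its value on the data from \eqref{eq:model}. The event $\{y\in J\}$ depends only on the signs, and on it the model belongs to $\cP$. Since $q\ge1$, for every $y\ge y_0$ we get
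\begin{align}
R\,\PP[y\in J]&\ge\E\big[\II(y\in J\cap J')\,\|T_y-(r/y)S\|\big]\nonumber\\
&=\tfrac12\,\E\big[\II(y\in J\cap J')\,\{\|T_y-(r/y)S\|+\|T_y-(r/y)S'\|\}\big]\nonumber\\
&\ge\frac ry\,\E\big[\II(y\in J\cap J')\,\|S-U\|\big]\nonumber\\
&\ge\frac r{1+\delta}\,\PP[y\in J\cap J']-\frac ry\,\E\big[\II(y\in J)\,\|U\|\big].\label{eq:oneshell}
\end{align}
The equality uses the involution, and the next line uses $S-S'=2(S-U)$.

\emph{Step 4: all shells.} The interval $J$ has length $\delta\|S\|$, and $\int_J dy/y\le\delta$. The part of $J$ below $y_0$ has length at most $\delta y_0$, because it is empty unless $\|S\|<y_0$. Also
\[
\big|\,\|S\|-\|S'\|\,\big|\le\|S+S'\|=2\|U\|,
\]
so $J\setminus J'$ has length at most $2(1+\delta)\|U\|$. Integrating \eqref{eq:oneshell} over $y\ge y_0$ now gives
\[
R\,\delta\,\E\|S\|\ge\frac r{1+\delta}\Big(\delta\,\E\|S\|-\delta y_0-2(1+\delta)\E\|U\|\Big)-r\delta\,\E\|U\|.
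\]
Divide by $r\delta\,\E\|S\|$, and use \eqref{eq:ES} and \eqref{eq:EU}:
\[
\frac Rr\ge1-\delta-\frac{y_0}{\E\|S\|}-\frac{3\,\E\|U\|}{\delta\,\E\|S\|}\ge1-\delta-4\ell\eta^3-\frac{24}{\delta\ell}\ge1-\Big(5+8+\frac{24}5\Big)\eta.
\]
The right side is at least $1-18\eta$.
\end{proof}

\end{document}
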